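\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{C^{\mathrm{count}}}
\newcommand{\Cl}{C^{\mathrm{low}}}
\newcommand{\Cu}{C^{\mathrm{up}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Exact Constants for Adaptive Group Testing \\ with Finitely Divisible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive group testing with $d$ defectives among $n$ items, when no item may enter more than $\gamma$ tests. Tan and Scarlett showed that the optimal number of tests is asymptotically between $\gamma/e$ and $\gamma$ times $d(n/d)^{1/\gamma}$. For every fixed $\gamma\ge2$, we prove that the exact constant is $\gamma e^{-1+1/\gamma}$ when $d\to\infty$ and $d=o(n^{(\gamma-1)/(2\gamma-1)})$. The same constant governs approximate recovery throughout the sublinear regime. We then show that exact recovery is strictly harder when $d=\omega(\sqrt n)$: we prove a converse that exceeds the counting bound, and give a zero-error algorithm within $11\%$ of this converse for every $\gamma$. For $\gamma=2$, the constant equals $2/\sqrt e$ when $d=o(n^{1/3})$, is strictly larger when $d=\omega(n^{1/3})$, and equals $2$ when $d=\omega(\sqrt n)$. In the last regime, Dorfman's procedure is therefore asymptotically optimal among all adaptive algorithms that test each item at most twice.
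\end{abstract}

\section{Introduction}

Group testing asks us to locate $d$ defective items among $n$ by means of pooled tests, each of which reports whether its pool contains a defective. The problem originates in the screening of blood samples \cite{Dor43}, and is surveyed in \cite{AJS19}. A physical sample can only be split a few times, which led Gandikota \emph{et al.} \cite{GGJZ19} to study \emph{$\gamma$-divisible items}, i.e., items that can enter at most $\gamma$ tests each.

For adaptive testing under this constraint, Tan and Scarlett \cite{TS20} determined the optimal number of tests up to a factor of $e$. This paper is concerned with the leading constant when $\gamma$ is fixed. We determine it in a range of sparse regimes, where it differs from both of the known bounds. We also show that it changes as the defectives become more numerous, in contrast with unconstrained adaptive testing, where the counting bound is tight for all $d=o(n)$ \cite{BJA13,AJS19}.

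\subsection{Problem Setup}

The defective set $\D$ is a uniformly random $d$-subset of $\{1,\dots,n\}$, and $d$ is known. A test is a set of items, and it is positive if and only if it meets $\D$. An adaptive algorithm, possibly randomized, chooses each test after seeing the earlier outcomes and finally returns an estimate $\widehat{\D}$. We write $T^*_\epsilon$ for the least $T$ such that some algorithm has $\PP(\widehat\D\ne\D)\le\epsilon$, never uses more than $T$ tests, and never puts an item in more than $\gamma$ tests.

Throughout, $\gamma\ge2$ is fixed, $d\to\infty$ and $d=o(n)$. We set
\begin{equation}
g=\gamma-1,\qquad L=(n/d)^{1/\gamma},
\end{equation}
so that $L\to\infty$ and $n=dL^\gamma$.

\subsection{Related Work}

Specialized to fixed $\gamma$, the main adaptive results of \cite{TS20} read as follows.

\begin{theorem}\textup{\cite[Thms.~6 and 7]{TS20}}\label{thm:old}
For fixed $\epsilon\in(0,1)$, we have $(\gamma/e-o(1))\,dL\le T^*_\epsilon\le(\gamma+o(1))\,dL$. The upper bound is attained by a deterministic algorithm with zero error probability.
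\end{theorem}

The same bounds appear in the later work of Gebhard \emph{et al.} \cite[Thms.~3.1 and 5.1]{Geb22}, and to our knowledge they remain the best in the literature. The upper bound comes from splitting positive pools over $\gamma$ stages, as in Li's procedure \cite{Li62}; for $\gamma=2$ this is Dorfman's procedure. The lower bound counts outcome vectors, following \cite{BJA13}. Evaluating that count with Stirling's formula already raises $\gamma/e$ to $\gamma e^{-1+1/\gamma}$. Our contribution in the sparse regime is an algorithm that attains this value.

De Bonis \cite{DeB16} and Damaschke \cite{Dam16} studied a related constraint, on the total number of positive tests, and the latter obtained constants that are optimal in the limit. That constraint does not restrict how often a non-defective item is tested. Lower bounds for algorithms limited to two stages can be found in \cite{Ald20}; our converses allow any number of stages.

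We borrow several ideas. Our designs are spatially coupled, and we first recover $\D$ approximately and then clean up, as Coja-Oghlan \emph{et al.} \cite{CGHL21} did in the unconstrained non-adaptive setting. Interpreting a test only after later items have been classified is analogous to backward decoding \cite{WM85}. Items that appear only in positive tests are a standard source of converse bounds \cite{Ald20,CGHL21,Geb22}. The coupling problem that defines $\Lambda_h$ below was solved by Wang and Wang \cite{WW11}, though we need only elementary bounds on it.

\subsection{Overview of the Paper}

Let $\Lambda_h$ be the infimum of $\E[V_1\cdots V_h]$ over all joint distributions in which each $V_i$ is uniform on $[0,1]$. Thus $\Lambda_0=1$, $\Lambda_1=\frac12$ and $\Lambda_2=\frac16$. With $\kappa_\gamma=\big(\frac{\gamma-2}{\gamma-1}\big)^{\gamma-2}$ and $\kappa_2=1$, define
\begin{equation}
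\Cc_\gamma=\gamma e^{-1+1/\gamma},\qquad
\Cl_\gamma=\gamma\big(\kappa_\gamma e^{2-\gamma}\big)^{1/\gamma},\qquad
\Cu_\gamma=\gamma\big(\kappa_\gamma\Lambda_{\gamma-2}\big)^{1/\gamma}.
\end{equation}
Some values are listed in Table~\ref{tab}. Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:sparse}, we show that $T^*_\epsilon\sim\Cc_\gamma dL$ when $d=o(n^{(\gamma-1)/(2\gamma-1)})$ (Theorem~\ref{thm:exact}). If a vanishing fraction of errors is tolerated, this holds for all $d=o(n)$ (Theorem~\ref{thm:approx}).
\item In Section~\ref{sec:dense}, we show that $(\Cl_\gamma-o(1))dL$ tests are necessary when $d=\omega(\sqrt n)$ (Theorem~\ref{thm:conv}), and that $(\Cu_\gamma+o(1))dL$ tests suffice for all $d=o(n)$ (Theorem~\ref{thm:zero}). We also show that the exponent in Theorem~\ref{thm:exact} is best possible for $\gamma=2$ (Theorem~\ref{thm:two}).
\end{itemize}

\begin{table}[t]
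\centering
\caption{Coefficients of $d(n/d)^{1/\gamma}$.}\label{tab}
\begin{tabular}{c|c|ccc|c}
$\gamma$ & Lower bound \cite{TS20} & $\Cc_\gamma$ & $\Cl_\gamma$ & $\Cu_\gamma$ & Upper bound \cite{TS20}\\ \hline
2 & 0.736 & 1.213 & 2 & 2 & 2\\
3 & 1.104 & 1.540 & 1.706 & 1.890 & 3\\
4 & 1.472 & 1.889 & 1.981 & 2.087 & 4
\end{tabular}
\end{table}

{\bf Notation.} Logarithms are natural, $[m]=\{1,\dots,m\}$, and w.h.p.\ means with probability $1-o(1)$. Implied constants may depend on $\gamma$ and on other fixed parameters. When analyzing an algorithm, we fix an arbitrary $d$-set $\D$, and probabilities refer to the randomness of the algorithm.

\section{The Sparse Regime}\label{sec:sparse}

\subsection{Thresholds for Exact and Approximate Recovery}

Our main result is the following.

\begin{theorem}\label{thm:exact}
{\em (Exact Recovery Threshold)} Fix $\gamma\ge2$ and $\epsilon\in(0,1)$. If $d\to\infty$ and $d=o(n^{(\gamma-1)/(2\gamma-1)})$, then
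\begin{equation}\label{eq:main}
T^*_\epsilon=(1+o(1))\,\gamma e^{-1+1/\gamma}\,d\Big(\frac nd\Big)^{1/\gamma}.
\end{equation}
\end{theorem}
\begin{proof} See Section~\ref{sec:pf_exact}. \end{proof}

\begin{theorem}\label{thm:approx}
{\em (Approximate Recovery Threshold)} If success is redefined to mean $|\widehat\D\triangle\D|\le d/\sqrt L$, then \eqref{eq:main} holds whenever $d\to\infty$ and $d=o(n)$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf_approx}. \end{proof}

\subsection{Recursive Algorithm}\label{sec:alg}

To meet the counting bound, essentially every test must be positive with the same conditional probability $p\approx\gamma d/T$. An individual test of a suspect whose probability of being defective is below $p$ is therefore wasteful. We fill up each such test with new items. If it is positive, we first classify the new items, recursively, and we accept the suspect if none of them explains the outcome.

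Fix positive integers $K,S,H$, and set
\begin{equation}\label{eq:p}
r=\frac K{K+g},\qquad p=\frac{r^{-K/\gamma}}{L},\qquad\text{so that}\qquad np^gr^K=\frac dp.
\end{equation}
Every item has $g$ \emph{early slots} and one \emph{final slot}. Each slot is placed in at most one test, so the divisibility constraint always holds.

\emph{Labels.} A label is a tuple of integers $(j_1,\dots,j_g,\ell)$ with $j_i\ge0$, $\ell\ge1$ and $j_1+\dots+j_g+\ell=K$. We call $j_i$ the \emph{age} of the $i$-th early slot, and $\ell$ the \emph{lifetime}. Each item independently draws a label, with probability $\ell/Z$ for the label above, where $Z=\binom{K+g}{g+1}$. We write
\begin{equation}
\mu(\ell)=\PP(\text{the lifetime is }\ell),\qquad \nu(j)=\sum_{i=1}^g\PP(j_i=j),\qquad \sigma(j)=\sum_{\ell=j+1}^K\mu(\ell)r^{-\ell}.
\end{equation}

\emph{Cells.} Consider the words $w$ over $[S]$ of length $0\le|w|\le H$, and let $\pi_w=1/(HS^{|w|})$. The non-empty words are called cells, and their number is denoted by $W$. Each item independently joins one cell, choosing $w$ with probability $\pi_w$. The children of $w$ are $w1,\dots,wS$.

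\emph{Banks.} Each word $w$, including the empty one, has a bank of tests. It consists of disjoint \emph{blocks} $(b,\ell)$, for $1-K\le b\le S$ and $\ell\in[K]$, where block $(b,\ell)$ has
\begin{equation}\label{eq:m}
m_{w,\ell}=\Big\lceil\frac{\pi_w d\,\mu(\ell)r^{-\ell}}{Sp}\Big\rceil=\Theta(dL)
\end{equation}
tests. Let $U_w(b,j)$ be the union of the blocks $(b,\ell)$ with $\ell>j$. An item of cell $ws$ places its $i$-th early slot in a uniformly random test of $U_w(s-j_i,j_i)$, independently for each $i$. Thus, bank $w$ hosts the early slots of the children of $w$. It also hosts final slots of cell $w$ itself, at most one per test, and these are placed adaptively.

At any moment, we call a performed test \emph{open} if it is positive and contains no item accepted so far. We run Algorithm~\ref{alg:rec} on the empty word, for which $Q_w=\emptyset$, and denote the set of accepted items by $\A$.

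\begin{algorithm}[t]
\caption{$\textsc{Resolve}(w)$}\label{alg:rec}
\begin{algorithmic}[1]
\STATE Let the queue $Q_w$ consist of the items of cell $w$ whose early slots all lie in open tests.
\STATE For each $\ell\in[K]$, place the final slots of the members of $Q_w$ with lifetime $\ell$ by a uniformly random injection into the $(S+K)m_{w,\ell}$ tests in the blocks $(\cdot,\ell)$ of bank $w$. Abort if there are too many such members.
\STATE Perform all tests of bank $w$.
\STATE If $|w|<H$, call $\textsc{Resolve}(w1),\dots,\textsc{Resolve}(wS)$ in this order.
\STATE Accept every member of $Q_w$ whose final slot lies in an open test. Cell $w$ is now \emph{finished}.
\end{algorithmic}
\end{algorithm}

\subsection{Preliminary Results}

The label distribution is chosen for the sake of the following identity. It ensures that, away from the ends of the range of $b$, a test in block $(b,\ell)$ receives defective early slots of age $j<\ell$ at rate $p(1-r)r^j$. Its final slot is defective at a rate close to $pr^\ell$, and these rates sum to $p$.

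\begin{lemma}\label{lem:balance}
We have $\nu(j)=(1-r)r^j\sigma(j)$ for $0\le j<K$, and $\sigma(0)=\gamma$.
\end{lemma}
\begin{proof}
The weight $\ell$ is the number of ways to write $\ell-1$ as an ordered sum of two non-negative integers. Counting compositions gives the stated value of $Z$, and $Z\nu(j)=g\binom{K-j-1+g}{g}$ for $0\le j\le K$. With $B=\binom{K-\ell+g-1}{g-1}$, we obtain
\[
Z\mu(\ell)=\ell B,\qquad Z\nu(\ell-1)=(K-\ell+g)B,\qquad Z\nu(\ell)=(K-\ell)B.
\]
Since $r(K+g)=K$, it follows that $r\nu(\ell-1)-\nu(\ell)=(1-r)\mu(\ell)$. Multiply by $r^{-\ell}$ and sum over $j<\ell\le K$. The sum telescopes and $\nu(K)=0$, so $r^{-j}\nu(j)=(1-r)\sigma(j)$. Finally, $\sigma(0)=\nu(0)/(1-r)=(K+g)\binom{K+g-1}{g}/Z=g+1$.
\end{proof}

The next bound holds for all small sets of tests at once, so it can be applied to sets that depend on the outcomes.

\begin{lemma}\label{lem:mix}
Fix $h\in[g]$ and a finite set of types. Suppose that each item independently draws a type $a$ with probability $P(a)$, and then draws $h$ tests independently and uniformly from given sets $U_{a,1},\dots,U_{a,h}$ of size $\Theta(dL)$. Then w.h.p., for every type $a$ and all sets $O_i\subseteq U_{a,i}$ with $|O_i|\le\gamma d$, the number of items of type $a$ whose $i$-th test lies in $O_i$ for every $i$ is at most
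\[
nP(a)\prod_{i=1}^h\frac{|O_i|}{|U_{a,i}|}+nL^{-h-1/4}.
\]
\end{lemma}
\begin{proof}
For fixed sets, this number is binomial with mean equal to the first term, which is $O(nL^{-h})$. By Bernstein's inequality, the bound fails with probability at most $\exp(-\Omega(nL^{-h-1/2}))\le\exp(-\Omega(d\sqrt L))$. There are only $\exp(O(d\log L))$ choices of the sets.
\end{proof}

\begin{lemma}\label{lem:spread}
Fix $m$. For any $m$ distinct slots, and any test prescribed for each of them, the probability that all $m$ slots are placed as prescribed by the end of Algorithm~\ref{alg:rec} is $O((dL)^{-m})$.
\end{lemma}
\begin{proof}
Condition on the cells and labels. The early slots are then independent and uniform on sets of size $\Theta(dL)$. The injections in line 2 are drawn in a fixed order. Given the past, each of them places $k\le m$ given slots as prescribed with probability $O((dL)^{-k})$. Multiplying these bounds proves the claim.
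\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx} (Approximate Recovery Threshold)}\label{sec:pf_approx}

\paragraph{Converse}
This is the counting argument of \cite{TS20}. We may fix the random seed of the algorithm. With $T=\lfloor\tau dL\rfloor$ tests, of which at most $\gamma d$ are positive, there are at most $(eT/(\gamma d))^{\gamma d}\le(n/d)^d(e\tau/\gamma)^{\gamma d}$ outcome vectors. Each estimate is within distance $k=d/\sqrt L$ of at most $(en/k)^k=e^{o(d)}$ sets. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\binom nd=\Big(\frac{en}d\Big)^de^{-o(d)}.
\end{equation}
The success probability is therefore at most $\big(e^{-1}(e\tau/\gamma)^\gamma\big)^de^{o(d)}$, which tends to zero for fixed $\tau<\Cc_\gamma$.

\paragraph{Number of Tests}
We turn to Algorithm~\ref{alg:rec}. We have $\sum_w\pi_w=1+1/H$ and $\sigma(0)=\gamma$, so the banks contain
\begin{equation}\label{eq:total}
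\Big(1+\frac KS\Big)\Big(1+\frac1H\Big)\gamma\Big(1+\frac gK\Big)^{-K/\gamma}dL+O(1)
\end{equation}
tests in total. By taking $K$ large, and then $S$ and $H$ large, we bring the coefficient of $dL$ arbitrarily close to $\gamma e^{-g/\gamma}=\Cc_\gamma$. It remains to show that w.h.p.\ there are few errors and no abort.

\paragraph{Bounding the Errors}
Call a defective \emph{colliding} if it shares a test with another defective when the algorithm stops, and let $X$ be the number of these. Lemma~\ref{lem:spread} gives $\E[X]=O(d/L)$, so $X\le dL^{-3/4}$ w.h.p.

An \emph{error} is an item of a finished cell that is defective but not accepted, or accepted but not defective. Let $x$ be an error that is not a colliding defective.
\begin{itemize}
\item If $x$ is defective, then one of its tests was not open in line 1 or line 5. That test holds an early slot of an accepted item $y$ from a previously finished cell. As $x$ is not colliding, $y$ is non-defective.
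\item If $x$ is non-defective, then the test holding its final slot was open in line 5. That test holds an early slot of an unaccepted defective $y$ from a child cell, and this cell is already finished.
\end{itemize}
In both cases, $x$ shares a test with an early slot of an earlier error $y$. That slot determines $x$: in the first case $x$ is the only defective in the test, and in the second case $x$ owns its only final slot. Hence, the number $e_k$ of errors in the first $k$ finished cells satisfies $e_{k+1}\le e_k+X+ge_k$. It follows that w.h.p., at all times, the number of errors is at most
\begin{equation}\label{eq:errors}
\gamma^WX=O(dL^{-3/4}).
\end{equation}

\paragraph{Bounding the Queues}
Consider block $(b,\ell)$ of bank $w$. Its early slots of age $j<\ell$ all come from the child $w(b+j)$, if this child exists. The number of them that belong to defectives is a sum of $d$ independent bounded variables. By \eqref{eq:m} and Lemma~\ref{lem:balance}, its mean is at most
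\[
\frac{\pi_wd}S\,\nu(j)\,\frac{m_{w,\ell}}{|U_w(b,j)|}\le\frac{\nu(j)}{\sigma(j)}\,p\,m_{w,\ell}=(1-r)r^jp\,m_{w,\ell}.
\]
W.h.p., cell $w$ has at most $\pi_wd\mu(\ell)+o(d)$ defectives with lifetime $\ell$. Given the past, the number of defective final slots placed in the block is then hypergeometric, with variance at most $d$ and mean at most $r^\ell p\,m_{w,\ell}+o(d)$. By Chebyshev's inequality, w.h.p.\ none of these finitely many counts exceeds its mean by more than $o(d)$. Summing over the ages $j,\dots,\ell-1$, we find that the block has at most
\begin{equation}\label{eq:live}
r^jp\,m_{w,\ell}+o(d)
\end{equation}
defective slots that are final or have age at least $j$.

Now suppose that $\textsc{Resolve}(ws)$ is about to start, and consider an open test in block $(s-j,\ell)$ of bank $w$, where $\ell>j$. The early slots of age less than $j$ in this block belong to finished cells. So the test contains either an error or a slot counted in \eqref{eq:live}. By \eqref{eq:errors}, the fraction of open tests in $U_w(s-j,j)$ is at most $pr^j+o(1/L)$.

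We apply Lemma~\ref{lem:mix} with $h=g$, taking the type of an item to be its cell and label. Since $j_1+\dots+j_g=K-\ell$, the number of members of $Q_{ws}$ with lifetime $\ell$ is at most
\[
n\pi_{ws}\mu(\ell)p^gr^{K-\ell}+o(dL)\stackrel{(a)}{=}\frac{\pi_{ws}d\,\mu(\ell)r^{-\ell}}p+o(dL)\le S\,m_{ws,\ell}+o(dL),
\]
where (a) uses \eqref{eq:p}. For large $n$, this is less than $(S+K)m_{ws,\ell}$. Hence, w.h.p.\ the algorithm does not abort, and \eqref{eq:errors} gives $|\A\triangle\D|\le d/\sqrt L$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Recovery Threshold)}\label{sec:pf_exact}

The converse follows from Theorem~\ref{thm:approx}. For the upper bound, note that the hypothesis on $d$ is equivalent to $d=o(L^g)$. We work on the event that Algorithm~\ref{alg:rec} does not abort. We show that w.h.p.\ all errors can be corrected with $o(dL)$ individual tests, which use only final slots that are still free. In view of \eqref{eq:total}, this suffices.

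\paragraph{Local Structure}
Define a bipartite multigraph $G$ as follows. On one side are the positive tests of Algorithm~\ref{alg:rec}. On the other side are the defectives, together with the queued non-defectives whose $\gamma$ slots all lie in positive tests. Each placed slot of these items is an edge. Every item of $G$ has degree $\gamma$, except that unqueued defectives have degree $g$. All accepted items belong to $G$.

The \emph{excess} of a test is its number of edges to defectives, minus one. A test is \emph{crowded} if its excess is positive. Let $G_R$ be the subgraph induced by the vertices within distance $R$ of a crowded test. We regard parallel edges as a cycle.

\begin{lemma}\label{lem:local}
Let $d=o(L^g)$ and fix $R\ge1$. Then w.h.p., $G_R$ is a forest with $o(d)$ vertices, and the tests of each of its components have total excess at most $g-1$.
\end{lemma}
\begin{proof}
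A \emph{pattern} is a connected subgraph of $G$ in which each non-defective has all of its $\gamma$ edges, and each test has an edge to a defective. Any connected subgraph of bounded size extends to a pattern of bounded size: add the missing edges of its non-defectives, and then add an edge to a defective at each test that lacks one.

Consider a pattern with $q_1$ defectives, $q_0$ non-defectives, $t$ tests and $m$ edges. Its cycle rank is $z=m-q_1-q_0-t+1\ge0$, and its total excess, counted within the pattern, is $c=m-\gamma q_0-t\ge0$. By Lemma~\ref{lem:spread}, the expected number of patterns with these parameters is
\begin{equation}\label{eq:pattern}
O\big(d^{q_1}n^{q_0}(dL)^{t-m}\big)=O\big(d^{1-z}L^{-c}\big).
\end{equation}
Every vertex of $G_R$ lies in a pattern of bounded size with $c\ge1$. So the expected number of vertices is $O(d/L)$.

Suppose that a component has total excess at least $g$. Its crowded tests are linked to one another by paths of length at most $2R+1$. We can therefore choose at most $g$ of them that are linked in this way and have total excess at least $g$. Keeping the linking paths, and up to $g+1$ defective edges at each chosen test, we obtain a pattern of bounded size with $c\ge g$. By \eqref{eq:pattern}, this has probability $O(dL^{-g})=o(1)$.

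Otherwise, each component is covered by fewer than $g$ balls of radius $R$, and so has diameter at most $g(2R+1)$. If it has a cycle, then it has one of bounded length. Joining this cycle to a crowded test gives a pattern of bounded size with $z\ge1$ and $c\ge1$. By \eqref{eq:pattern}, this has probability $O(1/L)$.
\end{proof}

Set $M=g(4W+1)$, and assume from now on that the conclusion of the lemma holds for $R=2W$ and for $R=2W+M+1$. By the subgraph \emph{generated} by a set of items, we mean those items with all of their edges and adjacent tests. We will twice use the following facts about a tree generated by $q$ items.
\begin{enumerate}
\item[(F1)] At most $q-1$ of its tests are adjacent to two or more of its items. This is because the sum of $(\text{degree}-1)$ over the tests of the tree is $q-1$.
\item[(F2)] Suppose that its defectives have $m$ edges in total, and that all but at most $t$ of its tests contain a defective outside the tree. Then its tests have total excess at least $m-t$.
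\end{enumerate}

\paragraph{Locating the Errors}
In Section~\ref{sec:pf_approx}, we saw that every error is a colliding defective or shares a test with an error of an earlier cell. So every error is within distance $2W-1$ of a crowded test. We refer to the components of the subgraph generated by the errors as \emph{clusters}. Each cluster lies in $G_{2W}$, and is thus a tree of diameter at most $M$ with total excess at most $g-1$.

Call a positive test \emph{irregular} if its number of edges to accepted items is not exactly one. The algorithm knows which tests are irregular. An irregular test is crowded or is adjacent to an error, so it lies in $G_{2W}$.

We claim that every cluster contains an irregular test. For $\gamma=2$, Lemma~\ref{lem:local} rules out crowded tests, so there are no clusters. Let $\gamma\ge3$, and suppose that a cluster with $u$ defectives and $v$ non-defectives has no irregular test. Its non-defectives are accepted, so they are adjacent to $\gamma v$ distinct tests. Each of these tests contains a defective, which is not accepted and hence belongs to the cluster. By (F1), we have $\gamma v\le u+v-1$, that is, $u\ge gv+1$. Every other test of the cluster contains an accepted defective. By (F2), the total excess is at least
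\[
gu-\gamma v\ge g+(g^2-\gamma)v\ge g,
\]
a contradiction. Consequently, the set $Y$ of items within distance $M$ of an irregular test in $G$ contains every error.

\paragraph{The Additional Tests}
To \emph{probe} a positive test, we test individually each of its items whose final slot is still free and whose early slots all lie in positive tests. Items that test positive are said to be \emph{confirmed}. After a test is probed, its neighbors in $G$ are known: among its items, they are the confirmed ones and the queued ones whose slots all lie in positive tests. We can therefore find $Y$ by a breadth-first search from the irregular tests, probing each test that we reach within distance $M$. Every unqueued defective is an error, so it lies in $Y$ and is confirmed.

The probed tests, and the subgraph generated by $Y$, lie in $G_{2W+M+1}$. In particular, only $o(d)$ tests are probed. Apply Lemma~\ref{lem:mix} with one of the sets $O_i$ consisting of probed tests and the others consisting of positive tests. It shows that we use $o(nL^{-g})=o(dL)$ individual tests.

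\paragraph{Decoding}
We output a smallest set $\D'$ that agrees with $\A$ outside $Y$, contains all confirmed items, and meets every positive test of Algorithm~\ref{alg:rec}. The set $\D$ satisfies these conditions, so $|\D'|\le|\D|$ and $\D\triangle\D'\subseteq Y$.

Suppose that $\D'\ne\D$. Then some component of the subgraph generated by $\D\triangle\D'$ has $u\ge1$ items from $\D\setminus\D'$ and $v\le u$ items from $\D'\setminus\D$. This component is a tree with total excess at most $g-1$. Its $u$ defectives are not confirmed, so they were queued and have $\gamma u$ edges. By (F1), at most $2u-1$ of its tests are adjacent to items of both kinds. Every test meets both $\D$ and $\D'$, so each of its other tests contains an item of $\D\cap\D'$. By (F2), the total excess is at least
\[
\gamma u-(2u-1)=(\gamma-2)u+1\ge g.
\]
This contradiction shows that $\D'=\D$. \hfill$\square$

\section{The Dense Regime}\label{sec:dense}

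\subsection{Converse Bounds Beyond Counting}

Algorithm~\ref{alg:rec} spends the last slot of many non-defectives on positive tests, and clears these items only because other items explain the outcomes. When $d$ is large, this cannot be done safely, and the counting bound is no longer tight.

\begin{theorem}\label{thm:conv}
{\em (Dense Converse)} Fix $\gamma\ge2$ and $\epsilon\in(0,\frac12)$. If $d=\omega(\sqrt n)$ and $d=o(n)$, then $T^*_\epsilon\ge(\Cl_\gamma-o(1))\,dL$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf_conv}. \end{proof}

Since $\kappa_\gamma>1/e$, we have $\Cl_\gamma/\Cc_\gamma=(e\kappa_\gamma)^{1/\gamma}>1$ for every $\gamma$. For $\gamma=2$, the counting bound fails as soon as $d$ passes the range of Theorem~\ref{thm:exact}. We have not optimized the constant in the following statement.

\begin{theorem}\label{thm:two}
{\em (Transition for Two Tests per Item)} Let $\gamma=2$ and fix $\epsilon\in(0,\frac12)$. If $d=\omega(n^{1/3})$ and $d=o(n)$, then $T^*_\epsilon\ge(e^{1/18000}\,\Cc_2-o(1))\,dL$.
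\end{theorem}
\begin{proof} See Section~\ref{sec:pf_two}. \end{proof}

\subsection{Zero-Error Algorithm}

\begin{theorem}\label{thm:zero}
{\em (Zero-Error Algorithm Performance)} Fix $\gamma\ge2$ and $\eta>0$, and let $d\to\infty$ with $d=o(n)$. There is a randomized adaptive algorithm that tests each item at most $\gamma$ times, always outputs $\D$, and for every $d$-set $\D$ uses at most $(\Cu_\gamma+\eta)\,dL$ tests w.h.p. In particular, $T^*_\epsilon\le(\Cu_\gamma+o(1))\,dL$ for every fixed $\epsilon>0$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf_zero}. \end{proof}

\textit{Comparisons:} For $\gamma=2$, we have $\Cl_2=\Cu_2=2$, so $T^*_\epsilon\sim2\sqrt{nd}$ in the setting of Theorem~\ref{thm:conv}. For $\gamma\ge3$, we have $\Cu_\gamma<\gamma$, which improves the upper bound on $T^*_\epsilon$ in Theorem~\ref{thm:old}. Our count of tests holds w.h.p., whereas that of \cite{TS20} holds in the worst case.

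With $h=\gamma-2$, the ratio of our two bounds is $\Cu_\gamma/\Cl_\gamma=(e^h\Lambda_h)^{1/\gamma}$. Taking independent pairs $(V,1-V)$ gives $e^h\Lambda_h\le(e/\sqrt6)^h$ for even $h$, and $e^h\Lambda_h\le\frac e2(e/\sqrt6)^{h-1}$ for odd $h$. As $\frac e2<(e/\sqrt6)^3$, the ratio is at most $e/\sqrt6<1.11$ for every $\gamma$. Taking $V_i$ to be the fractional part of $V+i/h$ gives $\Lambda_h\le h!/h^h$, so the ratio tends to one as $\gamma$ increases.

\subsection{Preliminary Definitions and Results}\label{sec:prelim_dense}

For both converses, suppose that along some sequence of $n$, an algorithm has error probability at most $\epsilon<\frac12$ using $T=\lfloor\tau dL\rfloor$ tests, with $\tau$ fixed. We fix its random seed and pad with empty tests. We also let it use empty tests after any history that no $d$-set produces. Its \emph{run} is then defined for every set of defectives. A $d$-set is \emph{identifiable} if no other $d$-set has the same run. The algorithm errs on at least half of the remaining $d$-sets, so a fraction at least $1-2\epsilon$ of all $d$-sets are identifiable.

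During a run, an item is \emph{critical} while it has been in exactly $g$ tests, all positive. A test is \emph{closing} if it contains an item that is critical just before the test, and \emph{ordinary} otherwise. This is determined by the earlier outcomes. For the run of $\D$, we define:
\begin{itemize}
\item $F(\D)$, the set of non-defectives that lie in no negative test;
\item $B(\D)$, the set of items that enter a negative test while critical, together with another critical item.
\end{itemize}
Let $T_2$ be the number of closing tests, and let $n_c$ be the number of items that ever become critical. Each such item lies in no negative test, or belongs to $B(\D)$, or is the only critical item of a closing test. Hence,
\begin{equation}\label{eq:nc}
n_c\le T_2+d+|F(\D)|+|B(\D)|.
\end{equation}

\begin{lemma}\label{lem:inject}
The sum of $|F(\D)|+|B(\D)|$ over all identifiable $d$-sets $\D$ is at most $(\gamma+1)\binom n{d+1}$.
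\end{lemma}
\begin{proof}
We map a pair $(\D,x)$ to $E=\D\cup\{x\}$, and count the preimages of a $(d+1)$-set $E$. If $x\in F(\D)$, then $E$ and $\D$ have the same run, and this run determines $\D$. So $E$ has at most one preimage of this kind.

Next, consider the items $x\in E$ for which $E\setminus\{x\}$ is identifiable and $x\in B(E\setminus\{x\})$. Let $t(x)$ be the time of the negative test containing $x$ in the run of $E\setminus\{x\}$. The earlier tests of $x$ are positive, so the runs of $E$ and $E\setminus\{x\}$ agree until the outcome of test $t(x)$. The only member of $E$ in that test is $x$, so the times $t(x)$ are distinct. Choose $x$ with $t(x)$ smallest, and let $y\notin E$ be another critical item of that test.

Let $x'\ne x$ be another item of this kind, and let $\D'=E\setminus\{x'\}$. The run of $\D'$ agrees with that of $E$ up to and including time $t(x)$. Suppose that each of the first $g$ tests of $x$ meets $E\setminus\{x,x'\}$. Then replacing $x$ by $y$ in $\D'$ changes no outcome: the first $g$ tests of $x$ and of $y$ stay positive, test $t(x)$ stays positive, and neither item is tested again. This contradicts the identifiability of $\D'$. Each of those $g$ tests does meet $E\setminus\{x\}$, so in one of them $x'$ is the only member of $E\setminus\{x\}$. There are thus at most $g$ choices of $x'$, and at most $\gamma$ preimages of this kind.
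\end{proof}

Let $\delta=(\log L)^{-1/2}$. We call $\D$ \emph{good} if it is identifiable, its run has at least $(\gamma-\delta)d$ positive tests, and
\begin{equation}\label{eq:good}
|F(\D)|+|B(\D)|\le\frac{4(\gamma+1)}{1-2\epsilon}\cdot\frac nd.
\end{equation}
The number of outcome vectors with fewer positive tests is at most $L^{(\gamma-\delta)d}e^{O(d)}=o\big(\binom nd\big)$. Moreover, $\binom n{d+1}\le\frac nd\binom nd$. By Lemma~\ref{lem:inject} and Markov's inequality, a fraction at least $(1-2\epsilon)/2$ of all $d$-sets are good when $n$ is large. For a good set, counting the incidences between defectives and tests gives
\begin{equation}\label{eq:deficit}
\sum_{x\in\D}\big(\gamma-\#\{\text{tests containing }x\}\big)+\sum_{t\text{ positive}}\big(\#\{\text{defectives in }t\}-1\big)\le\delta d.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conv} (Dense Converse)}\label{sec:pf_conv}

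\paragraph{Structure of a Good Run}
Here $n/d=o(d)$, so a good set has $|F(\D)|+|B(\D)|=o(d)$. Call a defective \emph{clean} if it lies in $\gamma$ tests, is the only defective in each of them, and its first $g$ tests are ordinary. By \eqref{eq:deficit}, at most $2\delta d$ defectives violate one of the first two conditions. If $x$ violates only the third, then one of its first $g$ tests is the $\gamma$-th positive test of a non-defective. This non-defective lies in $F(\D)$, and it determines $x$. So the number of clean defectives is $k=d-o(d)$.

Every positive ordinary test is among the first $g$ tests of some defective, so the number $k_1$ of these tests satisfies $gk\le k_1\le gd$. The last tests of the clean defectives are $k$ distinct closing tests. If $k_2$ is the number of other positive closing tests, then $k_1+k+k_2\le\gamma d$, and hence $k_2=o(d)$.

The number $T_2$ takes at most $T+1=e^{o(d)}$ values. We can therefore find $\binom nde^{-o(d)}$ good sets with a common value of $T_2$, and we restrict our attention to these. Put $\tau_2=T_2/(dL)$ and $\tau_1=(T-T_2)/(dL)$.

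\paragraph{A Random Outcome Vector}
Fix $\eta,\xi>0$, and set $\alpha=g/(\tau_1+\eta)$ and $\beta=\xi/(\tau_2+\eta)$. Both are bounded away from zero and infinity. We feed the algorithm with random outcomes, generated as follows.
\begin{itemize}
\item An ordinary test is positive with probability $\alpha/L$. If it is positive and thereby makes $s$ items critical, we \emph{mark} at most one of these. Each is chosen with probability $(\beta/L)/(1+\beta s/L)$, and none is chosen with probability $1/(1+\beta s/L)$.
\item A closing test is positive if it contains a marked item. Otherwise, it is positive with probability $\eta/L$.
\end{itemize}
Let $\D$ be one of our good sets, and let $s_1,\dots,s_{k_1}$ be the values of $s$ in its run. The probability $P(\D)$ that the process produces this run, and marks exactly the clean defectives, satisfies
\[
P(\D)\ge\Big(\frac\alpha L\Big)^{k_1}\Big(1-\frac\alpha L\Big)^{T-T_2}\Big(\frac\beta L\Big)^{k}\Big(\frac\eta L\Big)^{k_2}\Big(1-\frac\eta L\Big)^{T}\prod_{i=1}^{k_1}\Big(1+\frac{\beta s_i}L\Big)^{-1}.
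\]
By \eqref{eq:nc}, we have $\sum_is_i\le T_2+O(d)$. Padding the product to $gd$ factors and using the AM--GM inequality gives $\prod_i(1+\beta s_i/L)\le(1+\xi/g+o(1))^{gd}$. Since $\alpha\tau_1\le g$ and $k_1+k+k_2\le\gamma d$, we obtain
\begin{equation}\label{eq:PD}
P(\D)\ge\Big(\frac dn\Big)^d\bigg[\Big(\frac\alpha e\Big)^g\frac{\beta\,e^{-\eta\tau}}{(1+\xi/g)^g}\bigg]^de^{-o(d)}.
\end{equation}

\paragraph{Combining the Bounds}
Distinct good sets have distinct runs, so the probabilities $P(\D)$ sum to at most one. By \eqref{eq:stirling}, the square bracket in \eqref{eq:PD} is at most $e^{-1}+o(1)$. Substituting $\alpha$ and $\beta$ gives
\[
(1-o(1))\,e^{1-g-\eta\tau}\frac{\xi}{(1+\xi/g)^g}\le\Big(\frac{\tau_1+\eta}g\Big)^g(\tau_2+\eta)\le\Big(\frac{\tau+2\eta}\gamma\Big)^\gamma,
\]
where the last step uses the AM--GM inequality again. We let $n\to\infty$ and then $\eta\to0$. The supremum of $\xi(1+\xi/g)^{-g}$ is $\kappa_\gamma$: it is attained at $\xi=g/(g-1)$ if $g\ge2$, and is approached as $\xi\to\infty$ if $g=1$. Hence $(\tau/\gamma)^\gamma\ge\kappa_\gamma e^{2-\gamma}$, that is, $\tau\ge\Cl_\gamma$. \hfill$\square$

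\subsection{Proof of Theorem~\ref{thm:two} (Transition for Two Tests per Item)}\label{sec:pf_two}

The claimed constant is below $\frac54$, so we may assume that $\tau\le\frac54$. Let $m_t$ be the number of items whose first test is $t$, and call $t$ \emph{large} if $m_t>10L$. For $\gamma=2$, an item becomes critical precisely when its first test is positive. The hypothesis on $d$ gives $n/d=o(dL)$, so for good sets, \eqref{eq:nc} and \eqref{eq:good} imply that
\begin{equation}\label{eq:fresh}
\sum_{t\text{ positive}}m_t\le\big(\tfrac54+o(1)\big)dL.
\end{equation}
At most $(\frac18+o(1))d$ large tests are thus positive. By \eqref{eq:deficit}, at most $(\frac18+o(1))d$ defectives have a large first test.

Let $J$ be the set of all items with a large first test. Suppose for the moment that items are defective independently with probability $d/n$, and reveal the status of each item once its first test has been chosen. Then $|J\cap\D|-|J|d/n$ is the final value of a martingale with increments bounded by one and total conditional variance at most $d$. By Freedman's inequality \cite{Fre75}, its absolute value exceeds $d^{2/3}$ with probability at most $2\exp(-d^{1/3}/3)$. The event $|\D|=d$ has probability at least $1/(n+1)$. So after discarding an $o(1)$ fraction of all $d$-sets, every good set has $|J|\le(\frac18+o(1))n$. In addition, at most $d+|F(\D)|=o(n)$ items are never tested.

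Put $z_t=0$ for large tests, and $z_t=m_t/L\le10$ for the others. Since $n=dL^2$, the remaining good sets satisfy
\[
\sum_tz_t\ge\big(\tfrac78-o(1)\big)dL,\qquad\sum_{t\text{ positive}}z_t\le\big(\tfrac54+o(1)\big)d.
\]
Now generate random outcomes, making test $t$ positive with probability $\alpha(1-z_t/100)/L$, where $\alpha=2/\tau\ge\frac85$. We have $\log(1-z_t/100)\ge-z_t/90$, and a run has at most $2d$ positive tests. The run of each remaining good set is therefore produced with probability at least
\[
\Big(\frac\alpha L\Big)^{2d}\exp\Big(-\frac54\cdot\frac d{90}-2d+\frac85\cdot\frac78\cdot\frac d{100}-o(d)\Big)=\Big(\frac dn\Big)^d\Big(\frac\alpha e\Big)^{2d}e^{d/9000-o(d)}.
\]
These probabilities sum to at most one, so \eqref{eq:stirling} gives $\alpha^2e^{-1+1/9000}\le1$. Equivalently, $\tau\ge e^{1/18000}\cdot2/\sqrt e$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:zero} (Zero-Error Algorithm Performance)}\label{sec:pf_zero}

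The case $\gamma=2$ is covered by Theorem~\ref{thm:old}, so let $h=\gamma-2\ge1$. Note that $\kappa_\gamma=(h/g)^h$.

\paragraph{The Design}
Fix positive integers $K$ and $S$. Choose $(V_1,\dots,V_h)$ with uniform marginals such that $\E[\prod_iV_i]\le\Lambda_h+1/K$, and let $k_i=\lceil KV_i\rceil$, which is uniform on $[K]$. Define
\[
\lambda=\E\Big[\prod_{i=1}^h\frac{k_i}K\Big]\le\Lambda_h+\frac{h+1}K,\qquad p=\frac{(\kappa_\gamma\lambda)^{-1/\gamma}}L,\qquad m=\Big\lceil\frac{gd}{Sp}\Big\rceil,
\]
so that $\kappa_\gamma\lambda np^g=d/p$. We use blocks of $m$ tests, indexed by $1-K\le b\le S$. Each item independently draws a uniform cell $s\in[S]$ and a copy of $(k_1,\dots,k_h)$. It now has $h$ early slots, and it places the $i$-th in a uniformly random test of block $s-K-1+k_i$. An item is \emph{confirmed} once it has tested positive individually, and a test is \emph{open} if it is positive and contains no confirmed item. We then run Algorithm~\ref{alg:zero}.

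\begin{algorithm}[t]
\caption{Zero-error algorithm}\label{alg:zero}
\begin{algorithmic}[1]
\STATE Perform the tests of blocks $1-K,\dots,0$.
\FOR{$s=1$ to $S$}
\STATE Queue the items of cell $s$ whose early slots all lie in open tests.
\STATE Add each of them to an independent uniformly random test of block $s$, and perform block $s$.
\STATE Test individually each of them whose test in block $s$ is positive.
\ENDFOR
\STATE Split the unqueued items whose early slots all lie in positive tests into groups of size $\lceil L^{3/2}\rceil$, with one possibly smaller. Test each group, and test the members of each positive group individually.
\RETURN the confirmed items
\end{algorithmic}
\end{algorithm}

Each item is in at most $h+2=\gamma$ tests. Each item also lies in a negative test or is tested individually, so the output is always $\D$.

\paragraph{Bounding the Queues}
A defective that is not queued at its turn shares a test with another defective. Every slot is placed uniformly in a block of $\Theta(dL)$ tests, so the expected number of such defectives is $O(d/L)$. W.h.p., there are at most $dL^{-3/4}$ of them. All other defectives of cell $s$ are confirmed in round $s$.

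Block $b$ receives early slots only from cells $b+1,\dots,b+K$. W.h.p., each of these cells contributes at most $hd/(SK)+o(d)$ defective early slots to it. At the start of round $s$, at most $k$ of the cells that contribute to block $s-K-1+k$ are still unprocessed. The fraction of open tests in that block is thus at most $\frac hg\cdot\frac kK\,p+o(1/L)$. By Lemma~\ref{lem:mix}, the total number of queued items is at most $\kappa_\gamma\lambda np^h+o(nL^{-h})$.

\paragraph{Number of Tests}
W.h.p., block $s$ receives at most $hd/S+o(d)$ defective early slots and at most $d/S+o(d)$ queued defectives. Its fraction of positive tests is then at most $p+o(1/L)$. Given the past and the placement of the defectives, the queued non-defectives land in positive tests independently, each with probability equal to this fraction. By Chebyshev's inequality, line 5 uses at most $\kappa_\gamma\lambda np^g+o(dL)=d/p+o(dL)$ tests in total, w.h.p.

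By Lemma~\ref{lem:mix}, line 7 involves $O(nL^{-h})=O(dL^2)$ items, and hence $O(d\sqrt L)$ groups. At most $dL^{-3/4}$ of the groups are positive, so this line uses $O(dL^{3/4})$ tests. Adding the $(S+K)m$ tests of the blocks, the total is w.h.p.\ at most
\[
\Big(1+\frac KS\Big)\frac{gd}p+\frac dp+o(dL)\le\Big(1+\frac KS\Big)\gamma(\kappa_\gamma\lambda)^{1/\gamma}dL+o(dL).
\]
Taking $K$ large and then $S$ large completes the proof. \hfill$\square$

\section{Conclusion}

For every fixed $\gamma\ge2$, we have shown that adaptive testing with $\gamma$-divisible items attains the counting bound, with constant $\gamma e^{-1+1/\gamma}$, when $d=o(n^{(\gamma-1)/(2\gamma-1)})$, and that it cannot do so when $d=\omega(\sqrt n)$. In the latter regime, we determined the constant for $\gamma=2$, but only to within $11\%$ for $\gamma\ge3$. The constant between the two regimes remains open, as does the question of whether the exponent $(\gamma-1)/(2\gamma-1)$ is sharp for $\gamma\ge3$.

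\end{document}
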